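\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\tilde{x}}

\title{Risk Aversion of Spouses and the Household Risky Share: Short Proofs under CARA and CRRA Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aliyev (2026) finds that a couple maximizing a weighted sum of CARA or CRRA utilities of shared consumption may take more risk when one spouse becomes more risk averse. The proof relies on numerical root-finding and Monte Carlo simulation. I prove the result in a few lines, for both utility families at once, by checking the sign of the first-order condition at a single portfolio. The argument needs no computation. It applies to any excess return with a positive mean, a finite variance and a chance of loss, provided losses have all exponential moments (CARA) or are bounded (CRRA). Under the same conditions, and where marginal values of wealth are positive, I derive from one covariance inequality Aliyev's second main result, that the equal marginal risk premia share falls with risk aversion.
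\end{abstract}

\section{Introduction}

In the unitary model of portfolio choice, a more risk averse investor holds less of the risky asset \citep{pratt}. Couples, however, are often described by the collective model of \citet{chiappori}, in which the portfolio maximizes a weighted sum of two expected utilities. One would expect the comparative static to carry over.

The main result of \citet[Proposition 1]{aliyev} is that it does not. With shared consumption and constant Pareto weights, there are parameters for which the household risky share is a \textit{non-monotonic} function of one spouse's CARA or CRRA coefficient. The only proof I know of is the original one, which computes three optimal portfolios for each family. For CARA it solves a transcendental equation numerically, and for CRRA it maximizes an average over 10,000 simulated returns. No error bounds are given.

The first aim of this note is to prove the result without solving for any portfolio. I fix a position in the risky asset that spouse 1 finds too small and spouse 2 finds too large. I then take wealth high enough that a further rise in the risk aversion of spouse 2 weakens her marginal objection to this position. Lastly, I choose the weights that make the position optimal. The household now takes more risk if spouse 2 becomes more risk averse, and also if she becomes as tolerant as spouse 1. Returns need only satisfy Assumption \ref{ass} below, which allows normal returns under CARA.

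The second aim is to shorten the proof of the main positive result of \citet[Proposition 4]{aliyev}. It says that the share which balances the spouses' marginal risk premia decreases with the risk aversion of each, where both have a positive marginal value of wealth. The original proof signs four derivatives, using the normal closed form, the Cauchy--Schwarz inequality and a change of measure, and then differentiates implicitly. I use a single covariance inequality.

Both results are due to Aliyev. So is the intuition that risk aversion rescales marginal utility and hence a spouse's effective weight. \citet{wilcox} and \citet{ab} identified this scale effect in stochastic choice. The closest antecedent of my argument is Lemma 1 of \citet{sw}: shifting (CARA) or scaling (CRRA) a pair of lotteries multiplies the ratio of two agents' utility differences by an explicit unbounded factor. They use it to generate reversals of choice probabilities, and I apply the same factorization to the household first-order condition. For couples, \citet{mazzocco} obtains a non-monotonicity of saving with private consumption, and \citet{neel} show that the risky share of two CRRA spouses rises with wealth.

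Section \ref{sec_back} describes the model. Section \ref{sec_coll} treats the collective solution and Section \ref{sec_erp} the risk premia solution. Section \ref{sec_conc} concludes, and the proofs are in the Appendix.

\section{Background}
\label{sec_back}

A couple invests a share $\alpha$ of its wealth $W>0$ in an asset with excess return $\x$, and the rest at the gross safe rate $R=1+r_f>0$. Both spouses consume
\[
C_h=W(R+\alpha\x).
\]
Spouse $i$ has utility $U_{a_i}$ with risk aversion $a_i>0$. Either $U_a(C)=-e^{-aC}/a$ for both spouses (CARA), or $U_a(C)=C^{1-a}/(1-a)$ for both (CRRA, with $\ln C$ at $a=1$). The weights $\lambda_1,\lambda_2$ are positive and sum to one. The following is maintained throughout.

\begin{assumption}
\label{ass}
The excess return has mean $\mu>0$ and finite variance $\sigma^2$, and $\Pr(\x<0)>0$. Under CARA, $\E[e^{-t\x}]<\infty$ for all $t>0$. Under CRRA, $\x$ is bounded below.\footnote{Otherwise every positive share would make consumption negative with positive probability. The simulated CRRA example of \citet{aliyev} avoids this problem because a finite sample of normal draws is bounded.}
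\end{assumption}

By Jensen's inequality both spouses prefer $\alpha=0$ to any negative share, so I take $\alpha\ge0$. To treat the two families together, define an \textit{exposure} $s$, a scale $K$ and a function $h$ by
\[
\begin{array}{llll}
\text{CARA:} & s=\alpha W, & K=e^{WR}, & h(z)=z,\\[2pt]
\text{CRRA:} & s=\alpha/R, & K=WR, & h(z)=\ln(1+z).
\end{array}
\]
Call a portfolio \textit{interior} if $0<s<\bar s$, where $\bar s=\infty$ under CARA and $\bar s=1/|\operatorname{ess\,inf}\x|$ under CRRA. In both families $U_a'(C_h)=K^{-a}e^{-ah(s\x)}$. Hence, for $0\le s<\bar s$,
\begin{equation}
\label{eq_slope}
\frac{\partial\,\E[U_a(C_h)]}{\partial\alpha}=WK^{-a}\,m(s,a),
\qquad m(s,a)\equiv\E\big[\x\,e^{-ah(s\x)}\big].
\end{equation}
Dominated convergence justifies the differentiation and shows that $m$ is continuous. The function $m$ does not involve wealth, whereas $K\to\infty$ as $W\to\infty$. Also, $m$ is strictly decreasing in $s$, and in $a$ when $s>0$, because its integrand is so at every $\x\neq0$.

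\section{Classical Collective Approach}
\label{sec_coll}

The collective household solves
\begin{equation}
\label{eq_obj}
\max_\alpha\;\lambda_1\E[U_{a_1}(C_h)]+\lambda_2\E[U_{a_2}(C_h)].
\end{equation}
This objective is strictly concave, and by (\ref{eq_slope}) its slope is $W$ times
\[
F(s,a_2)\equiv\lambda_1K^{-a_1}m(s,a_1)+\lambda_2K^{-a_2}m(s,a_2).
\]

Fix any $a_1$ at which spouse 1 alone would choose an interior exposure $s_1$, so that $m(s_1,a_1)=0$. Such values exist, since for any interior $s$ the function $m(s,a)$ falls continuously from $\mu$ to $-\infty$ as $a$ goes from $0$ to $\infty$. For $a_2\ge a_1$ we have $F(0,a_2)>0\ge F(s_1,a_2)$. Problem (\ref{eq_obj}) therefore has a unique solution $\alpha^\star(a_2)$. Its exposure is the zero of $F(\cdot,a_2)$, which exceeds $s$ exactly when $F(s,a_2)>0$.

\subsection{Non-Monotonicity of the Household Risky Share}

\begin{proposition}
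\label{prop_main}
Let utilities be CARA or CRRA, let Assumption \ref{ass} hold, and let the individual optimum at $a_1$ be interior. For any $c>b>a_1$ there exist $W>0$ and weights $\lambda_1,\lambda_2>0$ such that
\begin{equation}
\label{eq_dip}
\alpha^\star(a_1)>\alpha^\star(b)\qquad\text{and}\qquad\alpha^\star(b)<\alpha^\star(c).
\end{equation}
In particular, the household risky share is non-monotonic in $a_2$.
\end{proposition}

\begin{proof}
See Appendix \ref{app_coll}.
\end{proof}

Proposition 1 of \citet{aliyev} asserts non-monotonicity for some $(\mu,\sigma,r_f,W,\lambda_1,\lambda_2)$ and some $a_1$, and so it follows at once. Choosing the weights last is only a convenience. A slightly longer argument lets them be given in advance.

\begin{proposition}
\label{prop_weights}
Under the hypotheses of Proposition \ref{prop_main}, fix any $c>b>a_1$ and any positive weights. Then (\ref{eq_dip}) holds for all sufficiently large $W$.
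\end{proposition}

\begin{proof}
See Appendix \ref{app_coll}.
\end{proof}

In particular, if returns are bounded below, the same wealth and weights serve for both utility families.

\subsubsection{Intuition and Calibrated Examples}

By (\ref{eq_slope}), the pull of a spouse on the portfolio is a product of two factors. When she already finds the exposure too high, more risk aversion makes $m$ more negative, by a ratio that does not depend on wealth. When $K>1$ it also shrinks $K^{-a}$, by a ratio that grows without bound in wealth. In a rich enough household the second effect wins.

The proofs use no examples, but the same sign test confirms that the effect occurs at Aliyev's calibration: $\mu=0.1$, $\sigma=0.2$, $r_f=0$, $W=2$ and equal weights. At a given test share, $F$ has the sign of $T(a_1)+T(a_2)$, where $T(a)$ is any fixed positive multiple of $K^{-a}m(s,a)$.

For CARA, take normal returns and $a_1=2$, and test $\alpha=0.6$. Since $\E[\x e^{-t\x}]=(\mu-t\sigma^2)e^{-t\mu+t^2\sigma^2/2}$, we may use $T(a)=u\,e^{u^2/2-2(a-2)}$ with $u=0.5-0.24a$. To three decimals,
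\[
T(2)=0.020,\qquad T(2.5)=-0.037,\qquad T(4)=-0.009.
\]
For CRRA, let $\x$ equal $0.3$ or $-0.1$ with equal probability, take $a_1=4$, and test $\alpha=0.7$. We may use $T(a)=3\cdot2.42^{-a}-1.86^{-a}$. To four decimals,
\[
T(4)=0.0039,\qquad T(6)=-0.0092,\qquad T(10)=-0.0016.
\]
In each case the signs of $F$ are $+,-,+$. The household share starts above the test share, falls below it, and then rises above it again.

\subsubsection{When Monotonicity Is Restored}

If $K=1$, then $F$ is strictly decreasing in each spouse's risk aversion, and so is an interior solution. This is the CRRA case with $W(1+r_f)=1$, which explains Proposition 3 of \citet{aliyev}. The factor $K^{-a_i}$ also disappears when each weight is divided by $U_{a_i}'(WR)=K^{-a_i}$. Interior solutions of that paper's normalized collective model are therefore monotonic for the same reason.

\section{Equal Marginal Risk Premia Solution}
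\label{sec_erp}

Let $V(W,\alpha;a)=\E[U_a(C_h)]$. \citet{aliyev} defines the marginal risk premium as $\pi(\alpha,a)=-V_\alpha/V_W$, the wealth a spouse would give up per unit reduction of the risky share. The household share is then defined by
\begin{equation}
\label{eq_erp}
\lambda_1\pi(\alpha,a_1)+\lambda_2\pi(\alpha,a_2)=0.
\end{equation}
Following Section 4.1 of that paper, I require $V_W>0$. A solution is \textit{admissible} if it is interior and $V_W>0$ for both spouses.\footnote{Under CRRA, $V_W>0$ is automatic. Under CARA it fails at very large shares, where $\pi$ no longer measures a willingness to pay. Given $V_W>0$, no $\alpha\le0$ solves (\ref{eq_erp}), because both premia are negative there.}

Define the mean excess return under marginal utility weights,
\[
q(\alpha,a)\equiv\frac{\E[\x\,U_a'(C_h)]}{\E[U_a'(C_h)]}.
\]
Then $V_\alpha=Wq\,\E[U_a'(C_h)]$ and $V_W=(R+\alpha q)\,\E[U_a'(C_h)]$. So $V_W>0$ means $R+\alpha q>0$, and
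\begin{equation}
\label{eq_pi}
\pi=-\frac{Wq}{R+\alpha q}.
\end{equation}
The scale $K^{-a}$, which drove Proposition \ref{prop_main}, cancels from $q$. A larger share or a higher risk aversion can only shift weight toward low returns, which lowers $q$ and raises $\pi$.

\begin{proposition}
\label{prop_erp}
Let utilities be CARA or CRRA and let Assumption \ref{ass} hold. Equation (\ref{eq_erp}) has at most one admissible solution. Where this solution exists, it is strictly decreasing in the risk aversion of each spouse.
\end{proposition}

\begin{proof}
See Appendix \ref{app_erp}.
\end{proof}

This is Proposition 4 of \citet{aliyev}. The original proof sets $r_f=0$ and takes returns to be normal under CARA, and neither restriction is needed here. The covariance step is the standard fact that a monotone likelihood ratio orders means \citep[see][]{milgrom}. Aliyev uses a version of it for one of the four derivatives. Formula (\ref{eq_pi}) lets it carry the whole proof.

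\section{Conclusion}
\label{sec_conc}

Under CARA and CRRA preferences, marginal utility is a wealth-dependent scale times a function of the portfolio's gain or loss. A weighted sum of utilities retains the scale. With returns as in Assumption \ref{ass} and an interior individual optimum, high wealth is then enough to make the risky share non-monotonic in risk aversion. Marginal risk premia divide the scale out, and the admissible share that balances them is monotonic. Neither conclusion requires computing an optimal portfolio.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Classical Collective Approach}
\label{app_coll}

\subsubsection*{Proposition \ref{prop_main}}

\begin{proof}
Since $m(s_1,b)<m(s_1,a_1)=0$, an exposure $s$ slightly below $s_1$ satisfies
\[
m(s,b)<0<m(s,a_1).
\]
Fix this $s$. As $W\to\infty$ we have $K^{b-c}\to0$, so we can choose $W$ with
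\[
K^{b-c}\,m(s,c)>m(s,b).
\]
Because $m(s,a_1)$ and $m(s,b)$ have opposite signs, we can then choose positive weights, summing to one, with $F(s,b)=0$. At $a_2=b$ the household thus chooses $s$. The first display gives $F(s,a_1)>0$, and the second gives $F(s,c)>F(s,b)=0$. So the household chooses more than $s$ both at $a_2=a_1$ and at $a_2=c$. Since $\alpha$ is a fixed positive multiple of the exposure, this is (\ref{eq_dip}).
\end{proof}

\subsubsection*{Proposition \ref{prop_weights}}

\begin{proof}
As above, fix $t\in(0,s_1)$ with $m(t,b)<0<m(t,a_1)$. For all large $W$,
\[
\lambda_1m(t,a_1)+\lambda_2K^{a_1-b}m(t,b)>0
\qquad\text{and}\qquad
K^{b-c}m(s_1,c)>m(t,b).
\]
The first inequality says $F(t,b)>0$. Since $F(s_1,b)<0$, the exposure $s$ chosen at $a_2=b$ lies in $(t,s_1)$. By the second inequality and the monotonicity of $m$,
\[
K^{b-c}m(s,c)>K^{b-c}m(s_1,c)>m(t,b)>m(s,b).
\]
Hence $F(s,c)>F(s,b)=0$, and the household chooses more than $s$ at $a_2=c$. At $a_2=a_1$ it chooses $s_1>s$.
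\end{proof}

\subsection{Equal Marginal Risk Premia}
\label{app_erp}

\subsubsection*{Proposition \ref{prop_erp}}

\begin{proof}
Take interior shares $\alpha\le\hat\alpha$ and coefficients $a\le\hat a$, with at least one inequality strict and with $V_W>0$ at both $(\alpha,a)$ and $(\hat\alpha,\hat a)$. Hats denote quantities at the second pair. The ratio of marginal utilities
\[
g(x)=\frac{U_{\hat a}'(W(R+\hat\alpha x))}{U_a'(W(R+\alpha x))}
\]
is strictly decreasing. Indeed, $-g'/g$ equals $W(\hat a\hat\alpha-a\alpha)>0$ under CARA, and under CRRA it equals
\[
\frac{\hat a}{R/\hat\alpha+x}-\frac{a}{R/\alpha+x}>0
\]
on the interval $x>-R/\hat\alpha$, which contains $\x$ and hence $q$. Since $\E[(\x-q)U_a'(C_h)]=0$ and $\x$ is not constant,
\[
\E\big[(\x-q)\,U_{\hat a}'(\hat C_h)\big]
=\E\big[(\x-q)\big(g(\x)-g(q)\big)\,U_a'(C_h)\big]<0.
\]
That is, $\hat q<q$. In particular $R+\hat\alpha q>R+\hat\alpha\hat q>0$, and cross-multiplying gives
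\[
\frac{q}{R+\alpha q}\;\ge\;\frac{q}{R+\hat\alpha q}\;>\;\frac{\hat q}{R+\hat\alpha\hat q}.
\]
By (\ref{eq_pi}), $\pi(\hat\alpha,\hat a)>\pi(\alpha,a)$.

The left side of (\ref{eq_erp}) therefore rises strictly whenever one of $\alpha,a_1,a_2$ rises and none falls. So two different admissible shares cannot solve (\ref{eq_erp}) for the same coefficients, and after a rise in either coefficient only a strictly smaller admissible share can solve it.
\end{proof}

\end{document}
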